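\documentclass[10pt,twocolumn]{article}
\usepackage{times,fullpage,amsmath,amssymb,amsthm}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\theoremstyle{definition}
\newtheorem{definition}{Definition}

\begin{document}
\title{Tight Response Time Bounds for Preemptive Global EDF\\
on Uniform Heterogeneous Multiprocessors}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
On a multiprocessor whose processors differ in speed, preemptive global EDF
keeps response times bounded for every feasible implicit-deadline sporadic
task system, provided earlier deadlines are given faster processors. The best
general bound known to us grows with the ratio of the total utilization to the
smallest task utilization, so it can be arbitrarily many periods long on a
fixed platform. This paper removes that dependence. On $m$ processors of
arbitrary speeds, no job of such a system finishes more than $(m-1)p_{\max}$
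after its deadline, where $p_{\max}$ is the largest period. The factor $m-1$
is best possible on every platform with pairwise distinct speeds. For all
other platforms we determine the worst case to within a factor of three. In
particular, with $z$ different speeds the tardiness is at most
$3z(1+\ln(m/z))p_{\max}$.
\end{abstract}

\section{Introduction}
\label{sec:intro}

Many multicore chips combine fast processors with slower ones that use less
power. A standard model for such a chip is the \emph{uniform} multiprocessor,
in which each processor has a speed that is the same for all tasks. A soft
real-time (SRT) application on this platform may miss deadlines, as long as
its \emph{tardiness}, the amount by which it misses them, is bounded. The size
of the bound then determines the latency and buffer space that a designer must
allow.

Tong and Liu~\cite{TL} showed that a variant of global earliest-deadline-first
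(GEDF) scheduling, called GEDF-H, gives such a guarantee even on a fully
loaded platform. Their theorem requires that, for each $k$ up to the number of
processors, the $k$th largest task utilization be at most the $k$th largest
speed. Later work~\cite{YA17,TVA} covered all feasible task systems by using a
different processor selection rule. All of these bounds, measured in periods,
can be arbitrarily large for a fixed number of processors. We show that the
actual tardiness of GEDF under the latter rule cannot, and we find its worst
case.

\paragraph{Key observation.}
Earlier analyses bound the work by which a set of tasks has fallen behind.
Turning work into time requires a division by a utilization, which is costly
when light and heavy tasks coexist. We instead measure each task's delay in
time, and index our invariants by processors. The $k$th invariant bounds the
average delay of the most delayed tasks, where tasks are included,
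fractionally if necessary, until their utilization equals the capacity of the
$k$ fastest processors. There are only $m-1$ invariants, and their limits do
not involve utilizations. If one of them reaches its limit, the others force
the $k$ most delayed tasks onto processors that are fast enough to stop any
further growth.

\paragraph{Overview of related work.}
For identical processors, Devi and Anderson~\cite{DA} proved that GEDF has
bounded tardiness. Valente~\cite{Val} derived a refined ``harmonic'' bound,
and Ahmed and Anderson~\cite{AA} gave a tight bound for pseudo-harmonic
periodic tasks. Our interest is in unequal speeds, and we claim no improvement
for identical processors.

For uniform multiprocessors, the feasibility condition and the version of GEDF
used here appear in Funk, Goossens and Baruah~\cite{FGB}. Yang and
Anderson~\cite{YA15} bounded its tardiness on two processors. They also showed
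that no work-conserving non-preemptive scheduler has bounded tardiness for all
feasible systems. They later proved a bound for every $m$, which is
exponential in $m$~\cite{YA17}. Tang, Voronov and Anderson~\cite{TVA} reduced
the bound for a task of utilization $u_i$ to
\begin{equation}
\label{eq:TVA}
\frac{p_{\max}}{2u_{\min}}\,(2U_{sum}-u_i),
\end{equation}
where $u_{\min}$ and $U_{sum}$ are the smallest and the total utilization.
This is the best bound we know of that covers all feasible systems and all
$m$. Schedulers that split jobs more finely than GEDF can avoid tardiness
altogether~\cite{FGB}, at the cost of more preemptions.

Our proofs borrow several ideas. Looking back to the last non-busy instant
comes from~\cite{DA}. Maintaining a family of lag inequalities and examining
the first violation comes from~\cite{YA17,TVA}. Virtual time is used for
tardiness analysis in~\cite{TA}. Harmonic numbers arise from nested averages
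much as they do in~\cite{Val} and in the cup game of Dietz and
Sleator~\cite{DS}.

\paragraph{Contribution.}
Consider feasible implicit-deadline sporadic task systems under preemptive
GEDF, with earlier deadlines on faster processors. Let the platform have $z$
kinds of processors, with $M_1,\dots,M_z$ members from fastest to slowest. Put
\[
h=H_{M_1}+\dots+H_{M_{z-1}}+H_{M_z-1},
\]
where $H_r=\sum_{j=1}^r1/j$. Let $\Delta$ be the supremum of tardiness divided
by $p_{\max}$, over all such systems and all their release patterns.
Theorems~\ref{thm:upper} and~\ref{thm:lower} show that on every platform
\[
h\;\le\;\Delta\;\le\;\min\{m-1,\,3h\}.
\]
Thus every response time is at most $m\,p_{\max}$. If the speeds are pairwise
distinct, then $\Delta=m-1$ exactly. If there are two kinds of processors,
then $\Delta=\Theta(\log m)$, whatever the speed ratio. Our upper bound is
strictly smaller than~(\ref{eq:TVA}) for every task of every feasible system.
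Compared with the bound of~\cite{TL} for GEDF-H, it needs no assumption beyond
feasibility and can be smaller by an arbitrarily large factor, although it is
not smaller on every system.

\paragraph{Organization.}
Secs.~\ref{sec:model} and~\ref{sec:alg} define the model and the scheduler.
Sec.~\ref{sec:analysis} proves the response time bound, and
Sec.~\ref{sec:tight} proves the lower bound. Sec.~\ref{sec:numbers} compares
the bound with earlier ones, and Sec.~\ref{sec:concl} concludes.

\section{System Model}
\label{sec:model}

There are $m$ processors, with speeds $s_1\ge\dots\ge s_m>0$. Processor $k$
performs $s_k$ units of work per time unit. Let $R_k=s_1+\dots+s_k$ and
$R_0=0$. Processors of equal speed form a \emph{kind}. We write $\mu_k$ for
the size of the kind containing processor $k$, and
$\rho_k\in\{1,\dots,\mu_k\}$ for the position of $k$ within that kind.

There are $n$ independent sporadic tasks $\tau_i=(e_i,p_i)$. The $j$th job
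$\tau_{i,j}$ of $\tau_i$ is released at time $r_{i,j}\ge0$, needs a positive
amount of work not exceeding $e_i$, and has deadline $d_{i,j}=r_{i,j}+p_i$.
Releases satisfy $r_{i,j+1}\ge r_{i,j}+p_i$. The jobs of a task execute in
order, on at most one processor at a time. Preemption and migration are free.
If $\tau_{i,j}$ completes at $f_{i,j}$, its \emph{response time} is
$f_{i,j}-r_{i,j}$ and its \emph{tardiness} is $(f_{i,j}-d_{i,j})^+$, where
$y^+=\max\{y,0\}$.

Let $u_i=e_i/p_i$, and let $u(J)$ be the total utilization of a set $J$ of
tasks. The system is \emph{feasible} if
\begin{equation}
\label{eq:feas}
u(J)\le R_{\min\{|J|,m\}}\quad\text{for every set $J$.}
\end{equation}
A set violating~(\ref{eq:feas}) can release work faster than any scheduler can
serve it. So~(\ref{eq:feas}) is necessary for bounded response times.

Our bounds use two platform constants. For $1\le k<m$, let $\delta_k=1$ if
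$\rho_k=\mu_k$, and otherwise let
\[
\delta_k=\min\Big\{1,\ \max\Big\{\frac{2}{\rho_k},\
\frac{1}{\mu_k-\rho_k}\Big\}\Big\}.
\]
Note that $\delta_{m-1}=1$ if $m\ge2$. Define
\begin{equation}
\label{eq:beta}
\beta=\sum_{k=1}^{m-1}\delta_k,\qquad h=\sum_{k=1}^{m-1}\frac1{\rho_k}.
\end{equation}
This is the same $h$ as in Sec.~\ref{sec:intro}. We have
\begin{equation}
\label{eq:betah}
\beta\le\min\{m-1,3h\},\quad h\le z\Big(1+\ln\frac mz\Big).
\end{equation}
Indeed, $\delta_k\le1$ for all $k$. In a kind of size $M\ge2$, the first $M-1$
positions contribute at most $3H_{M-1}-1$ to $\beta$, and the last contributes
at most $1$. The same kind contributes at least $H_{M-1}$ to $h$. A kind of
size one contributes equally to both sums. The bound on $h$ follows from
$H_M\le1+\ln M$ and concavity.

\paragraph{Example 1.}
For speeds $(2,2,1,1)$ we have $\beta=3$ and $h=2.5$. Four tasks of
utilization $1.5$ are feasible on this platform, but they do not meet the
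requirement of~\cite{TL}.

\section{The Scheduling Algorithm}
\label{sec:alg}

A job is \emph{pending} at $t$ if $r_{i,j}\le t<f_{i,j}$. It is \emph{enabled}
if it is pending and all earlier jobs of its task have completed.

\paragraph{GEDF description.}
Earlier deadlines have higher priority. Ties are broken by any fixed order on
the jobs. At each instant, for $k=1,\dots,m$, processor $k$ executes the
enabled job of $k$th highest priority, if there is one.

This is the scheduler of~\cite{FGB,YA17,TVA}. It differs from GEDF-H only in
how the selected jobs are placed on processors. The assignment changes only at
releases and completions, of which any bounded interval contains finitely
many.

\section{Schedulability Analysis for GEDF}
\label{sec:analysis}

Fix a feasible system and a GEDF schedule. We may assume that every task
releases infinitely many jobs, since jobs added after the time of interest
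change nothing before it. By scaling all times and amounts of work by a common
factor, we also assume that $p_{\max}<1$.

\begin{definition}
The \emph{current} job of $\tau_i$ at time $t$ is its first job that has not
completed by $t$, whether released or not. Let $d_i(t)$ be the deadline of this
job, $r$ its release time, and $\gamma$ the work it has received by $t$. The
\emph{virtual time} of $\tau_i$ is $v_i(t)=r+\gamma/u_i$, and its \emph{delay}
is $x_i(t)=t-v_i(t)$.
\end{definition}

Two properties are immediate.

\smallskip\noindent
\textbf{(P1)} The function $v_i$ is nondecreasing, right-continuous and
piecewise linear. Its slope is $\sigma/u_i$ while $\tau_i$ executes at speed
$\sigma$. In particular, $x_i(t')\le x_i(t)+t'-t$ for $t'\ge t$.

\smallskip\noindent
\textbf{(P2)} We have $v_i(t)<d_i(t)\le v_i(t)+p_{\max}$. If $x_i(t)\ge0$, the
current job of $\tau_i$ is enabled.

\begin{definition}
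For $0\le k<m$, let $L_k(t)$ be the maximum of $\sum_i w_ix_i(t)$ over all
weights with
\[
0\le w_i\le u_i,\qquad \textstyle\sum_i w_i\le R_k .
\]
\end{definition}

The maximum is attained by the \emph{greedy} weights: go through the tasks of
positive delay in order of decreasing delay, and give each as much weight as
the constraints allow.

\begin{definition}
For $1\le k\le m$, let $b_k=\sum_{l=k}^{m-1}\delta_l$ and
$B_k=\sum_{l=1}^k s_lb_l$. Let $B_0=0$.
\end{definition}

Thus $b_1=\beta$, $b_k\ge1$ for $k<m$, $b_m=0$, and $B_m=B_{m-1}$. We will
show that the following assumption holds at every time $t$.

\smallskip\noindent
\textbf{(A)} $L_k(t')\le B_k$ for all $0\le k<m$ and $0\le t'\le t$.

\smallskip
The argument has three steps.
\begin{enumerate}
\item If $L_k(t)=B_k$, the inequalities of smaller index give a lower bound on
the largest delays (Sec.~\ref{sec:lb}).
\item The inequalities of larger index give an upper bound on how late further
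tasks can be (Sec.~\ref{sec:ub}).
\item Together, these bounds prevent $L_k$ from growing past $B_k$. The
response time bound follows (Sec.~\ref{sec:det}).
\end{enumerate}

\subsection{Lower Bound on the Largest Delays}
\label{sec:lb}

\begin{lemma}
\label{lem:low}
Suppose that (A) holds at $t$, that $1\le j\le k<m$, and that $L_k(t)=B_k$.
Then at least $j$ tasks have delay at $t$ at least
\[
c=\frac{B_k-B_{j-1}}{R_k-R_{j-1}} .
\]
\end{lemma}

\begin{proof}
Suppose not. By~(\ref{eq:feas}), the tasks of delay at least $c$ have total
utilization at most $R_{j-1}$. Take optimal weights for $L_k(t)$. By removing
weight at most $R_k-R_{j-1}$, all of it from tasks of delay less than $c$, we
can bring the total weight to at most $R_{j-1}$. Since $c>0$, the weighted sum
loses strictly less than $c(R_k-R_{j-1})=B_k-B_{j-1}$. Hence
$L_{j-1}(t)>B_{j-1}$, contrary to (A).
\end{proof}

\subsection{Upper Bound on Lateness}
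\label{sec:ub}

The late tasks in the next lemma may have arbitrarily small utilization. They
still keep the fastest processors busy, and we exploit this by going back in
time.

\begin{lemma}
\label{lem:up}
Suppose that (A) holds at $t$. Let $0\le k<q\le m$ and $y\ge0$. If at least
$q$ tasks have $d_i(t)\le t-y$, then
\begin{equation}
\label{eq:up}
L_k(t)+(R_q-R_k)\,y\le B_q .
\end{equation}
\end{lemma}

\begin{proof}
Put $\theta=t-y$, and call a job \emph{urgent} if its deadline is at most
$\theta$. Define
\begin{align*}
Z(t')&=\{\tau_i: v_i(t')<\theta\},\\
F(t')&=\sum_i u_i\big(\theta-v_i(t')\big)^++R_q(t'-\theta).
\end{align*}
The set $Z(t')$ can only shrink as $t'$ grows. Since
$L_k(t)\le\sum_iu_i(x_i(t)-y)^++R_ky$, the left side of~(\ref{eq:up}) is at
most $F(t)$.

Let $t_0$ be the least time such that, at every instant of $[t_0,t]$, at least
$q$ tasks have a pending urgent job. The $q$ current jobs in the hypothesis
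were released before $\theta$, so $t_0<\theta$. Throughout $[t_0,t]$,
processors $1,\dots,q$ execute urgent jobs, and by (P2) the tasks of these
jobs lie in $Z$. By (P1), $F$ is therefore nonincreasing on $[t_0,t]$. We
consider three cases.

\smallskip
\textbf{Case 1.} \emph{$q<m$ and $u(Z(t))>R_q$.}
The set $Z(t)$ consists of the tasks of delay greater than $y$. So the greedy
weights for $L_k(t)$ have total $R_k$ and are supported on $Z(t)$. Adding
weight $R_q-R_k$ within $Z(t)$ shows that the left side of~(\ref{eq:up}) is at
most $L_q(t)\le B_q$.

\smallskip
\textbf{Case 2.} \emph{$q<m$ and $u(Z(t))\le R_q$.}
Let $t_1$ be the least time in $[\theta,t]$ with $u(Z(t_1))\le R_q$. It exists
by right-continuity. As $F(t)\le F(t_1)$, it suffices to show
$F(t_1)\le B_q$. If $t_1=\theta$, then
\[
F(t_1)=\sum_{\tau_i\in Z(\theta)}u_ix_i(\theta)\le L_q(\theta)\le B_q .
\]
Otherwise let $\theta\le t'<t_1$. Then $Z(t')\supseteq Z(t_1)$ and
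$u(Z(t'))>R_q$. Choose weights of total $R_q$, supported on $Z(t')$, with
$w_i=u_i$ on $Z(t_1)$. By (A) and (P1),
\begin{align*}
B_q&\ge\sum_iw_i\big(\theta-v_i(t')\big)+R_q(t'-\theta)\\
&\ge F(t_1)-R_q(t_1-t').
\end{align*}
Now let $t'$ tend to $t_1$.

\smallskip
\textbf{Case 3.} \emph{$q=m$.}
Let $J$ be the set of tasks having an urgent job that is released before $t_0$
and is pending at $t_0$. By the minimality of $t_0$, $|J|\le m-1$. Let $C$ be
the set of tasks outside $J$ that execute an urgent job in $[t_0,\theta)$. All
$m$ processors execute urgent jobs in this interval, so the urgent jobs of $C$
receive at least $s_m(\theta-t_0)$ work in it.

For $\tau_i\in C$, the current job at $t_0$ is urgent. As $\tau_i\notin J$, it
is released at or after $t_0$. This has two consequences. First,
$x_i(t_0)\le0$. Second, the urgent jobs of $\tau_i$ that are unfinished at
$t_0$ have their releases and deadlines in $[t_0,\theta]$, so they need at
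most $u_i(\theta-t_0)$ work.

It follows that $u(C)\ge s_m$. Hence the tasks of positive delay at $t_0$ have
total utilization at most $R_m-s_m=R_{m-1}$. Using
$(\theta-v_i(t_0))^+\le x_i(t_0)^++\theta-t_0$ and $U_{sum}\le R_m$, we obtain
\begin{align*}
F(t)\le F(t_0)&\le\sum_iu_i\,x_i(t_0)^+\\
&=L_{m-1}(t_0)\le B_{m-1}=B_m.\qedhere
\end{align*}
\end{proof}

\subsection{Determining the Response Time Bound}
\label{sec:det}

\begin{lemma}
\label{lem:speed}
Suppose that (A) holds at $t$, that $1\le k<m$, and that $L_k(t)=B_k$. Let $K$
be any set of $k$ tasks with the largest delays at $t$. Then these delays are
positive, and the tasks of $K$ execute at $t$ with total speed $R_k$.
\end{lemma}

\begin{proof}
By Lemma~\ref{lem:low} with $j=k$, there are at least $k$ tasks, and each task
of $K$ has delay at least $b_k\ge1$. By (P2), its current job is enabled and
has deadline at most $t-y$, where
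\[
y=b_k-p_{\max}>b_k-1\ge0 .
\]

\textbf{Case 1.} \emph{$\delta_k=1$.}
Then $y>b_{k+1}$, so~(\ref{eq:up}) fails for $q=k+1$. By Lemma~\ref{lem:up},
no task outside $K$ has $d_i(t)\le t-y$. Thus $K$ occupies processors
$1,\dots,k$.

\smallskip
\textbf{Case 2.} \emph{$\delta_k<1$.}
Let $a,\dots,g$ be the processors of the kind containing $k$. By the
definition of $\delta_k$, we have $a+2\le k\le g-2$. Since
$\delta_l\ge1/(g-l)$ for $a\le l<g$,
\[
\sum_{j=k+1}^{g}(b_k-b_j)=\sum_{l=k}^{g-1}(g-l)\delta_l\ge g-k .
\]
Hence $(g-k)y>\sum_{j=k+1}^gb_j$, and~(\ref{eq:up}) fails for $q=g$. By
Lemma~\ref{lem:up}, fewer than $g$ tasks have $d_i(t)\le t-y$. So every task of
$K$ executes on one of the processors $1,\dots,g$.

It remains to show that processors $1,\dots,a-1$ all execute tasks of $K$.
Suppose that $a>1$ and that one of them executes a task $\tau_o\notin K$. Let
$c$ be the value in Lemma~\ref{lem:low} for $j=a-1$. By that lemma and (P2),
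at least $a-1$ enabled jobs have deadline at most $t-c+p_{\max}$. The job of
$\tau_o$ is among the $a-1$ enabled jobs of highest priority, so
$d_o(t)\le t-c+p_{\max}$. Thus $x_o(t)>c-p_{\max}$. The tasks of $K$ have at
least this delay too. By (P2), all $k+1$ tasks of $K\cup\{\tau_o\}$ have
\begin{equation}
\label{eq:two}
d_i(t)\le t-(c-2p_{\max}).
\end{equation}

The value $c$ is the mean of $b_{a-1},\dots,b_k$ weighted by speed. It is at
least their unweighted mean, because $b_{a-1}$ is the largest of them and
$s_{a-1}>s_a=\dots=s_k$. Moreover,
\begin{align*}
\sum_{j=a-1}^{k}(b_j-b_{k+1})&=\sum_{l=a-1}^{k}(l-a+2)\delta_l\\
&\ge2(k-a+2).
\end{align*}
Here the first three terms of the sum over $l$ are $1$, $2$ and $3$, and each
later term is at least $2$ since $\delta_l\ge2/(l-a+1)$. Thus
$c\ge b_{k+1}+2$, and $c-2p_{\max}>b_{k+1}$. Now~(\ref{eq:two}) contradicts
Lemma~\ref{lem:up} with $q=k+1$.
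\end{proof}

\begin{lemma}
\label{lem:inv}
Assumption (A) holds at every time.
\end{lemma}

\begin{proof}
Suppose not, and let $t$ be the infimum of the times at which some $L_k$
exceeds $B_k$. We have $L_k(0)=0$, and (P1) gives
\begin{equation}
\label{eq:lip}
L_k(t'')\le L_k(t')+R_k(t''-t')\quad\text{for }t'\le t''.
\end{equation}
So (A) holds at $t$. We obtain a contradiction by showing that each $L_k$
stays at most $B_k$ for a short time after $t$. This is trivial for $k=0$, and
follows from~(\ref{eq:lip}) if $L_k(t)<B_k$.

Let $k\ge1$ and $L_k(t)=B_k$. Choose $\varepsilon>0$ so that
$(t,t+\varepsilon)$ contains no release or completion, and so that the order
and the signs of the delays are constant on it. Let $K$ be a set of $k$ tasks
with the largest delays on this interval. By right-continuity, they also have
the largest delays at $t$. By Lemma~\ref{lem:speed}, they have positive delays
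and total speed $R_k$ throughout $[t,t+\varepsilon)$.

Fix $t'\in(t,t+\varepsilon)$. Since $u(K)\le R_k$, the greedy weights for
$L_k(t')$ can be chosen with $w_i=u_i$ on $K$. By (P1),
\begin{align*}
L_k(t')&\le\sum_iw_ix_i(t)+(t'-t)\Big(\sum_iw_i-R_k\Big)\\
&\le L_k(t)=B_k.\qedhere
\end{align*}
\end{proof}

\begin{theorem}
\label{thm:upper}
Let an implicit-deadline sporadic task system satisfy~(\ref{eq:feas}) on a
uniform multiprocessor. Under preemptive GEDF as defined in
Sec.~\ref{sec:alg}, the response time of every job of $\tau_i$ is at most
\[
p_i+\beta\,p_{\max}\;\le\;p_i+\min\{m-1,3h\}\,p_{\max},
\]
where $\beta$ and $h$ are given by~(\ref{eq:beta}).
\end{theorem}

\begin{proof}
Scale the system so that $p_{\max}=\lambda<1$. Suppose that a job with deadline
$d$ is unfinished at time $t\ge d$. By Lemma~\ref{lem:inv}, we may apply
Lemma~\ref{lem:up} with $k=0$, $q=1$ and $y=t-d$. This gives
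$s_1(t-d)\le B_1=s_1\beta$. So the ratio of tardiness to $p_{\max}$ is at most
$\beta/\lambda$. This ratio does not depend on the scaling, and we let
$\lambda$ tend to $1$. The second inequality is~(\ref{eq:betah}).
\end{proof}

\section{Tightness of the Bound}
\label{sec:tight}

In this section $m\ge2$ and all periods equal $1$. Until the last step, job
$\tau_{k,j}$ is released at $j-1$ and needs exactly $u_k$ work. Then $v_k$ is
continuous and $d_k(t)=\lfloor v_k(t)\rfloor+1$. While $\tau_k$ executes at
speed $\sigma$ (with $\sigma=0$ if it does not execute), $u_kx_k$ has slope
$u_k-\sigma$. For a feasible system, Theorem~\ref{thm:upper} and
$v_k(t)\le\lceil t\rceil$ give
\begin{equation}
\label{eq:bdd}
-1\le x_k(t)\le m,\quad t-m\le d_k(t)\le t+2 .
\end{equation}

\paragraph{Example 2.}
Let the speeds be pairwise distinct. Take $m$ tasks with $u_k=s_k$, and break
ties in favor of the larger index. Each sum $\sum_{l\le k}u_lx_l$ is
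nondecreasing and bounded. Unless every $\tau_k$ is executing on processor
$k$, one of these sums grows at a rate bounded away from zero. This can happen
only for a finite total time. So, for any $\varepsilon\in(0,1)$, there are an
integer $j$ and an instant $t\in(j-\varepsilon,j)$ at which every $\tau_k$
executes on processor $k$. The tie rule then forces
$d_1(t)<\dots<d_m(t)\le j$. These deadlines are integers, so the tardiness of
$\tau_1$ exceeds $m-1-\varepsilon$.

\medskip
We now extend this example to every platform, and remove its reliance on ties.

\subsection{The Task System}

Let $N$ be a large integer. Asymptotic notation refers to $N\to\infty$ on a
fixed platform. Put $s_{m+1}=0$ and $R_{m+1}=R_m$. Call an index $k$ a
\emph{head} if $k=m+1$ or $\rho_k=1$. For $k\le m$, let $q(k)$ be the least
head greater than $k$. For each non-head $k$ and each head $q$, set
\begin{align*}
\varepsilon_k&=N^{-2(m-k)-1},\qquad u_k=s_k-\varepsilon_k,\\
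u_q&=s_q+\sum_{k\text{ non-head},\ q(k)=q}\varepsilon_k .
\end{align*}
If $m$ is a head, then $u_{m+1}=0$ and we omit $\tau_{m+1}$.

We have $u_1=s_1$ and $u_k=s_k+O(1/N)$. For large $N$, the utilizations are
nonincreasing in $k$. Also $u_1+\dots+u_k\le R_k$, with equality when $k$ is a
head. So the system is feasible.

Divide time into \emph{cycles}. Each cycle consists of \emph{stages}
$1,\dots,m-1$, where stage $k$ has length $N^{2(m-k)}$. Among jobs released in
stage $k$, break ties in the following order of task indices, highest priority
first:
\[
k+1,\ \dots,\ m+1,\ 1,\ \dots,\ k .
\]

Call an instant \emph{good} if, for every head $q$, the tasks
$\tau_1,\dots,\tau_q$ execute with total speed $R_q$. For a head $q$, the sum
$\sum_{l\le q}u_lx_l$ is nondecreasing and bounded. There are only finitely
many assignments of tasks to processors, so, as in Example~2, the instants
that are not good have finite total length. \emph{From now on, fix a cycle in
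which their total length is at most $1/N$.}

Rank the tasks by the priorities of their current jobs. An unreleased job has
a later deadline than every released job, so speeds are nonincreasing along
this ranking. At a good instant, for each head $q$, the speeds of
$\tau_1,\dots,\tau_q$ are a permutation of $s_1,\dots,s_q$. This gives the
following properties within the chosen cycle.

\smallskip\noindent
\textbf{(P3)} Let $q>1$ be a head whose task is present. At a good instant,
the lowest-ranked of $\tau_1,\dots,\tau_q$ has speed $s_q$, and the others have
speed at least $s_{q-1}$.

\smallskip\noindent
\textbf{(P4)} For a non-head $l$ and $t\le t'$,
\[
x_l(t')\ge x_l(t)-O\big(\varepsilon_l(t'-t)+1/N\big).
\]
Indeed, let $a<l<q$ with $a$ and $q$ consecutive heads. At a good instant the
speeds of $\tau_{a+1},\dots,\tau_q$ are a permutation of $s_{a+1},\dots,s_q$,
so $\tau_l$ has speed at most $s_l$.

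\smallskip\noindent
\textbf{(P5)} Let $Y_k(t)=\sum_{l\le k}s_lx_l(t)$. If $k\le m$ is a head, or if
$k=m$, then $Y_k$ varies by $O(1/N)$ over the cycle. Indeed,
by~(\ref{eq:bdd}), $Y_k$ is within $O(1/N)$ of $\sum_{l\le q}u_lx_l$ for the
head $q=k$ or $q=m+1$, and that sum does not change at good instants.

\subsection{The Effect of One Stage}

For $k<m$, let $X_k$ be the maximum of $x_k$ over stage $k$, endpoints
included, and let $t_k$ be the instant $4m$ time units before the stage ends.
Regard the final instant of the cycle as stage $m$, and let $X_m$ be the value
of $x_m$ there. That instant is an integer, so $X_m\ge0$.

\begin{lemma}
\label{lem:stage}
If $k<l\le\min\{q(k),m\}$, then $x_l(t_k)\le X_k-1+o(1)$.
\end{lemma}

\begin{proof}
Put $q=q(k)$, $c=X_k-1$ and $\eta=N^{-1/2}$. The task $\tau_q$ is present
because $k<m$, and $s_q<s_{q-1}=s_k$. Write $f_{q,j}=j+y_j$. Both $|y_j|$ and
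$|c|$ are at most $m$.

We first bound $y_j$. Let $j$ be an integer in stage $k$, at distance at least
$3m$ from both ends. By the definition of $X_k$, $v_k(j+c)\ge j-1$. So from
time $j+c$ on, the current job of $\tau_k$ has deadline at least $j$, and by
the tie rule it has lower priority than $\tau_{q,j}$.

The job $\tau_{q,j}$ is current during $[f_{q,j-1},f_{q,j})$, an interval of
length $1+y_j-y_{j-1}$. By (P3), its speed is at least $s_q$ at the good
instants of this interval, and at least $s_k$ at those after $j+c$. If both
$y_j>c+\eta$ and $y_j>y_{j-1}-1/N$ held, it would receive at least
\[
s_q(1-1/N)+(s_k-s_q)\eta-s_k/N
\]
work. For large $N$ this exceeds $u_q=s_q+O(1/N)$. Hence
\[
y_j\le\max\{c+\eta,\ y_{j-1}-1/N\}.
\]
So $y_j\le c+\eta$ for all but the first $O(N)$ of these integers $j$.

Let $I$ be the interval from the midpoint of the stage to $t_k$. The stage has
length at least $N^2$. By~(\ref{eq:bdd}), for $t\in I$ and $j=d_q(t)$ we
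therefore have
\begin{equation}
\label{eq:yj}
y_{j-1}\le c+\eta,\qquad t<f_{q,j}\le j+c+\eta .
\end{equation}

\textbf{Case 1.} \emph{$l=q\le m$.}
Let $j=d_q(t_k)$. Then $x_q(f_{q,j-1})=y_{j-1}\le c+\eta$, and
$0\le t_k-f_{q,j-1}=O(1)$. At good instants $\tau_q$ has speed at least
$s_q>0$, so $x_q$ grows at rate at most $O(1/N)$. At other instants it grows at
rate at most $1$. Thus $x_q(t_k)\le c+o(1)$.

\smallskip
\textbf{Case 2.} \emph{$l<q$.}
Then $l$ is a non-head and $s_l=s_k$. Suppose that $t\in I$ and
$x_l(t)\ge c+\eta$. By~(\ref{eq:yj}), $v_l(t)<d_q(t)$, and so
$d_l(t)\le d_q(t)$. By the tie rule, $\tau_l$ ranks above $\tau_q$. If $t$ is
good, (P3) shows that $x_l$ decreases at rate at least $\varepsilon_l/s_l$.
Since $l>k$, we have $\varepsilon_l|I|=\Omega(N)$. As $x_l$ is bounded, it
must be at most $c+\eta$ somewhere in $I$. From then until $t_k$ it can exceed
this level by at most $1/N$, the total length of the instants that are not
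good.
\end{proof}

\subsection{Determining the Tardiness}

\begin{lemma}
\label{lem:kind}
Let $a<m$ be a head, and let $g=\min\{q(a),m\}$. Then
$X_a\ge X_g+H_{g-a}-o(1)$.
\end{lemma}

\begin{proof}
For $a\le k<g$, let
\[
W_k(t)=\frac{Y_g(t)-Y_k(t)}{R_g-R_k},
\]
which is a weighted mean of $x_{k+1}(t),\dots,x_g(t)$. Let $t^*$ be an instant
of stage $g$ with $x_g(t^*)=X_g$.

If $t$ is in stage $k$, then $0\le t^*-t=O(N^{2(m-k)})$. By (P4),
\begin{equation}
\label{eq:frozen}
x_l(t^*)\ge x_l(t)-o(1)\quad\text{for }a<l\le k .
\end{equation}
By (P5), $Y_a$ and $Y_g$ are constant up to $o(1)$. Hence~(\ref{eq:frozen})
and Lemma~\ref{lem:stage} give
\begin{equation}
\label{eq:W}
W_k(t^*)\le W_k(t_k)+o(1)\le X_k-1+o(1).
\end{equation}
For $k>a$, (\ref{eq:frozen}) also gives $x_k(t^*)\ge X_k-o(1)$. So at time
$t^*$, for $a<k<g$,
\begin{align*}
W_{k-1}-W_k&=\frac{s_k}{R_g-R_{k-1}}\,(x_k-W_k)\\
&\ge\frac1{g-k+1}-o(1).
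\end{align*}
Sum over these $k$, and use $W_{g-1}(t^*)=X_g$. This gives
$W_a(t^*)\ge X_g+H_{g-a}-1-o(1)$. Now apply~(\ref{eq:W}) with $k=a$.
\end{proof}

\begin{theorem}
\label{thm:lower}
For every uniform multiprocessor with $m\ge2$ and every $\varepsilon>0$, there
is a feasible system of at most $m+1$ implicit-deadline sporadic tasks with a
common period $p$, and a release pattern with pairwise distinct deadlines, in
which some job has tardiness greater than $(h-\varepsilon)p$ under GEDF. If
the speeds are pairwise distinct, then $h=\beta=m-1$, and the constant in
Theorem~\ref{thm:upper} is best possible.
\end{theorem}

\begin{proof}
Summing Lemma~\ref{lem:kind} over the heads $a<m$ gives
$X_1\ge X_m+h-o(1)\ge h-o(1)$. Take $t$ with $x_1(t)=X_1$. Since $u_1=s_1$,
the current job of $\tau_1$ needs at least $d_1(t)-v_1(t)$ more time. Its
tardiness is thus at least $X_1$. Fix $N$ so that $X_1>h-\varepsilon$.

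It remains to remove the ties. Keep only this job and the finitely many jobs
of higher priority; their schedule is unchanged. Number them in priority
order, and postpone the release of the $i$th by $i\zeta$, where $\zeta>0$. The
releases are still legal, the deadlines are now distinct, and the priority
order is the same.

We claim that each job's new completion time $f^\zeta$ and old completion time
$f$ satisfy $\liminf_{\zeta\to0}f^\zeta\ge f$. Use induction in priority order.
An enabled job executes at speed $s_{1+\nu}$, or at speed $0$ if $\nu\ge m$,
where $\nu$ counts the other tasks with a pending job of higher priority. By
induction, $\nu$ is at least its old value outside a set of times whose length
tends to $0$ with $\zeta$. Likewise, the job becomes enabled earlier than
before by at most an amount that tends to $0$. So, by any fixed time $t<f$, it
receives at most its old amount of work plus an amount that tends to $0$. For
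small $\zeta$ it is therefore unfinished at $t$, which proves the claim. A
sufficiently small $\zeta$ thus keeps the tardiness above $h-\varepsilon$.
\end{proof}

\section{Comparison with Earlier Bounds}
\label{sec:numbers}

\paragraph{The bound of Tang, Voronov and Anderson.}
Since $2U_{sum}-u_i\ge(2n-1)u_{\min}$, the bound~(\ref{eq:TVA}) is at least
$(n-\frac12)p_{\max}$. If $n<m$, GEDF uses only the $n$ fastest processors,
and the system is feasible on them. Theorem~\ref{thm:upper} therefore bounds
tardiness by $(\min\{m,n\}-1)p_{\max}$, which is always strictly smaller.

\paragraph{The bound of Tong and Liu.}
For systems that meet its additional requirement, Theorem~1 of~\cite{TL}
bounds the response time under GEDF-H by
\[
2p_i+\bigg(\frac{\overline E-p_{\min}}{R_m-\overline U_{m-1}}\bigg)^{\!+}.
\]
Here $s_m=1$, and $\overline U_{m-1}$ is the sum of the $m-1$ largest
utilizations. The quantity $\overline E$ is the largest sum of terms
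$e_i+u_i(p_i-e_i/s_k)$ obtained by matching $m-1$ tasks to the $m-1$ fastest
processors. For speeds $(\alpha,1)$ with $\alpha>1$ and tasks $(\alpha,1)$ and
$(1,1)$, this bound is $\alpha+1$, whereas ours is $2$.

Table~\ref{tab} evaluates the three formulas on some fully loaded systems. Its
fourth row shows that the GEDF-H bound can be the smaller one. Both bounds can
be computed in advance, so a designer can choose between the two selection
rules when both apply.

\begin{table*}[t]
\centering
\begin{tabular}{llrrr}
\hline
Speeds & Utilizations & \cite{TL} & \cite{TVA} & Theorem~\ref{thm:upper}\\
\hline
$100,1$ & $100,1$ & 101 & 101.5 & 2\\
$2,2,1,1$ & four of $1.5$ & not covered & 4.5 & 4\\
$2,2,1,1$ & $2,2,1$, and 100 of $0.01$ & 6 & 600.5 & 4\\
$2,2,1,1$ & $2,2$, and 200 of $0.01$ & 3.52 & 600.5 & 4\\
32 of speed 2, 32 of speed 1 & equal to the speeds & 96 & 96.5 & 20.44\\
\hline
\end{tabular}
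\caption{Largest response time bound over all tasks, when all periods equal
$1$.}
\label{tab}
\end{table*}

\section{Conclusion}
\label{sec:concl}

For feasible implicit-deadline sporadic tasks on $m$ uniform processors,
preemptive GEDF with earlier deadlines on faster processors has tardiness at
most $(m-1)p_{\max}$. This is the exact worst case whenever the speeds are
pairwise distinct. On every platform, the worst case lies between
$h\,p_{\max}$ and $3h\,p_{\max}$. Up to this factor of three, it depends only
on how many processors there are of each kind, and not on their speeds. We
leave open the exact constant for heterogeneous platforms with repeated speeds,
and whether similar bounds hold under processor affinity masks.

\end{document}
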